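# Complete set facets of the clique-connecting forest polytope: a correction and a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $K$ be a clique of a graph, with at least two vertices. A theorem of Cornaz (2010) states that $x(Q)\le |K|-1$ defines a facet of the clique-connecting forest polytope for every $K$-complete edge set $Q$. This is false as stated, since the inequality can be invalid. We give a short proof that it defines a facet whenever it is valid, and we determine all the facets of this form with $Q\supseteq E(K)$. We also reprove his theorem on nontrivial nondegenerate facets of the stable set polytope, and show that nondegeneracy cannot be dropped.

**Keywords.** Clique-connecting forest, rank inequality, facet, stable set.

**Mathematics Subject Classification.** 05C15, 90C57.

## 1. Introduction

Let $G=(V,E)$ be a finite simple graph. For $U\subseteq V$, we write $E(U)$ for the set of edges with both ends in $U$. For $x\in\mathbb R^E$ and $Q\subseteq E$, we write $x(Q)=\sum_{e\in Q}x_e$. A forest $F\subseteq E$ is *clique-connecting* if the vertex set of every component of $(V,F)$ is a clique of $G$. This property passes to subsets of $F$. Let $P(G)$ be the convex hull of the incidence vectors of these forests. It contains $0$ and the unit vectors, so it is full-dimensional.

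The polytope $P(G)$ lies between the matching polytope and the forest polytope, both described by Edmonds [4,5]. A largest clique-connecting forest yields a partition of $V$ into the fewest cliques, which ties $P(G)$ to graph coloring; see Cornaz and Jost [3]. Cornaz [2] presented two families of facets. One comes from stable set polytopes [2, Thm. 3.4]. The other, the main result of his section on facets [2, Thm. 3.9], consists of the inequalities

$$x(Q)\le |K|-1, \tag{1}$$

where $K$ is a clique with $|K|\ge2$ and $Q$ is a *$K$-complete set* (Definition 2.1 below).

The second theorem cannot be proved as stated, because it is false. In Section 2 we give two $K$-complete sets for which (1) is not valid, and we characterize validity. We are not aware of an earlier correction. In Section 3 we prove the strongest statement that remains possible: for a $K$-complete set, (1) defines a facet if and only if it is valid. More generally, we determine all the sets $Q\supseteq E(K)$ for which (1) defines a facet.

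The proof uses no result of [2], and it is simpler in two places. For validity, a count of components replaces the choice of an extremal forest and the exchange argument. For the facet property, one family of forests handles all the edges of $Q$, where [2] treats separately the case $|K|=2$, the edges inside $K$ and the edges leaving $K$. The constructions that prove necessity in Proposition 2.5 are adapted from [2], and the treatment of the edges outside $Q$ is taken from there. Propagating equal coefficients along a connected structure is a classical idea; see Chvátal [1] for stable sets and Laurent [6] for independence systems.

Section 3 ends with two complements, which the main proof does not use. We revisit the first family of facets, answering Open problem 1 of [2], and we show that testing the validity of (1) for arbitrary $Q\supseteq E(K)$ is coNP-complete.

## 2. Complete sets and validity

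Throughout, $K$ is a clique with $|K|\ge 2$, and $E(K)\subseteq Q\subseteq E$. The vertices of $V\setminus K$ are *outer*. A *spoke* is an edge of $Q$ with exactly one end in $K$, so it has an inner end and an outer end. Adjacency always refers to $G$.

**Definition 2.1** (Cornaz [2, Def. 3.5]). The set $Q$ is *$K$-complete* if it is inclusionwise maximal subject to the following conditions.

- (i) No edge of $Q$ joins two outer vertices.
- (ii) Two spokes with the same inner end have nonadjacent outer ends.
- (iii) For each spoke, some vertex of $K$ lies on no spoke and is not adjacent to the outer end of the given spoke.

These conditions survive the deletion of spokes, so maximality can be tested by adding one edge at a time.

**Example 2.2.** Let $G$ be the complete graph on $\{u,v,v',w,w'\}$ minus the edges $uv$ and $uv'$. Take
$$K=\{u,w,w'\},\qquad Q=E(K)\cup\{vw,\,v'w'\}.$$
Conditions (i)–(iii) hold, with $u$ serving both spokes in (iii). The edges outside $Q$ are $vv'$, $vw'$ and $v'w$. Adding the first breaks (i), and adding either of the others breaks (ii). So $Q$ is $K$-complete. But the path $\{vw,ww',w'v'\}\subseteq Q$ spans a clique and has $3>|K|-1$ edges. Hence (1) is not valid.

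The faulty step in [2] is in the sufficiency part of Proposition 3.7. There a spoke $vw$ of a forest is exchanged for $uw$, and it is inferred that only a second spoke at $w$ can obstruct the exchange. In Example 2.2 the obstruction is the spoke $v'w'$. Forbidding adjacent outer ends altogether does not repair the statement, as the next example shows.

**Example 2.3.** To the clique $K=\{u,u',w,w'\}$ add a vertex $v$ adjacent only to $u,w$, and a vertex $v'$ adjacent only to $u',w'$. Take $Q=E(K)\cup\{vw,v'w'\}$. Conditions (i)–(iii) hold, with $u'$ serving $vw$ and $u$ serving $v'w'$. Adding $vu$ breaks (iii) for $v'w'$, and adding $v'u'$ breaks it for $vw$. So $Q$ is $K$-complete. But the forest $\{vw,wu,v'w',w'u'\}\subseteq Q$ spans two disjoint triangles and has $4>|K|-1$ edges.

Each example violates one of the two conditions below.

**Definition 2.4.** The set $Q$ is *admissible* if the following hold.

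- (a) Every tree in $Q$ that spans a clique has at most one outer vertex.
- (b) For every set $M$ of spokes with distinct inner ends, some vertex of $K$ is adjacent to no outer end of $M$.

It is enough to check (a) on paths with at most three edges. Indeed, a path between two closest outer vertices of a tree has its interior in $K$, so it can be shortened using $E(K)$.

**Proposition 2.5.** *Inequality (1) is valid for $P(G)$ if and only if $Q$ is admissible.*

*Proof.* Validity means that every clique-connecting forest in $Q$ has fewer than $|K|$ edges.

*Sufficiency.* Let $F\subseteq Q$ be a clique-connecting forest. By (a), a component of $(V,F)$ either has one outer vertex, and then as many edges as it has vertices in $K$, or lies inside $K$, and then has one edge fewer. Hence
$$|F|=|K|-(\text{number of components inside }K).$$
If no component lies inside $K$, choose one spoke of $F$ in each component meeting $K$. The components are disjoint cliques, so these spokes violate (b). Thus $|F|<|K|$.

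*Necessity.* If a tree $T$ violates (a), it has at least $|K\cap V(T)|+1$ edges. Adding a spanning tree of $K\setminus V(T)$, when this set is nonempty, gives a clique-connecting forest in $Q$ with at least $|K|$ edges.

If $M$ violates (b), assign each vertex of $K$ to an adjacent outer end of $M$, following the edges of $M$ for their inner ends. Each outer end forms, with the vertices assigned to it, a clique that is connected in $Q$. These cliques are disjoint, and their spanning trees in $Q$ have $|K|$ edges in total. □

**Lemma 2.6.** *An admissible set satisfies (i)–(iii).*

*Proof.* Conditions (i) and (ii) are (a) for paths with one and two edges. For (iii), extend the given spoke to a set $M$ with exactly one spoke at each vertex of $K$ that lies on a spoke. The vertex provided by (b) is adjacent to no outer end of $M$. In particular it is not an inner end of $M$, so it lies on no spoke. □

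## 3. Facets

Given a valid inequality $ax\le\alpha$ with $a\ne0$, call a clique-connecting forest $F$ *tight* if $a(F)=\alpha$. We use the standard criterion for full-dimensional polytopes (see [7]): provided a tight forest exists, the inequality defines a facet if and only if every vector $b$ with $b(F)$ constant over the tight forests is a multiple of $a$.

Here is the corrected theorem.

**Theorem 3.1.** *Let $K$ be a clique with $|K|\ge2$, and let $E(K)\subseteq Q\subseteq E$. Then (1) defines a facet of $P(G)$ if and only if $Q$ is an inclusionwise maximal admissible set.*

*Proof.* Let $Q$ be maximal admissible. Then (1) is valid by Proposition 2.5. Let $b(F)$ be constant over the tight forests.

For $w\in K$, let $Q_w$ be the set of edges of $Q$ at $w$, and fix a spanning tree $T$ of $K\setminus\{w\}$. For every $e\in Q_w$, the set $T\cup\{e\}$ is a tight forest: $e$ either completes $T$ to a spanning tree of $K$ or forms a component by itself. So $b$ is constant on $Q_w$. The sets $Q_w$ cover $Q$ by (a), and any two share an edge of $E(K)$. Hence $b$ is constant on $Q$.

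For $f\notin Q$, maximality and Proposition 2.5 give a clique-connecting forest $F\subseteq Q\cup\{f\}$ with at least $|K|$ edges. Since (1) is valid, $f\in F$, and both $F$ and $F\setminus\{f\}$ are tight. Hence $b_f=0$, and (1) defines a facet.

Conversely, if (1) defines a facet, then $Q$ is admissible by Proposition 2.5. An edge $f\notin Q$ of a larger admissible set would lie in no tight forest, and the unit vector of $f$ would contradict the criterion. □

This recovers [2, Thm. 3.9] in every case in which it is true.

**Corollary 3.2.** *For a $K$-complete set $Q$, the following are equivalent: (1) defines a facet of $P(G)$; (1) is valid for $P(G)$; $Q$ is admissible.*

*Proof.* Suppose $Q$ is admissible. By Lemma 2.6, every admissible superset of $Q$ satisfies (i)–(iii), and so equals $Q$. Now apply Theorem 3.1 and Proposition 2.5. □

If all spokes have the same inner end, then (i) and (ii) imply (a), and (iii) implies (b). When $|K|=2$, condition (iii) forces this situation. So the clique inequalities of [2], which are the case $|K|=2$, are indeed facets.

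We turn to the other family of [2]. Let $ax\le\alpha$ define a facet of the stable set polytope of a graph $H$, and call a stable set *tight* if its $a$-weight is $\alpha$. The facet is *nontrivial* if $a$ has at least two nonzero entries. In that case no vertex $v$ lies in all tight stable sets, since otherwise the equation of the facet would be $x_v=1$. A nontrivial facet is *degenerate* if there are two nonadjacent vertices of $H$ such that every tight stable set contains at least one of them.

The "if" part of the next theorem is [2, Thm. 3.4], which is correct. Our proof of that part is Cornaz's argument in condensed form.

**Theorem 3.3.** *Let $u\in V$, and let $H$ be the complement of the subgraph induced by the neighborhood $N(u)$. Suppose that $\sum_{v\in N(u)}a_vx_v\le\alpha$ defines a nontrivial facet of the stable set polytope of $H$. Then $\sum_{v\in N(u)}a_vx_{uv}\le\alpha$ defines a facet of $P(G)$ if and only if the former facet is nondegenerate.*

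*Proof.* The neighbors of $u$ in a clique-connecting forest form a stable set of $H$, so the inequality is valid. Each tight stable set $S$ gives a tight star $F_S=\{uv:v\in S\}$.

Suppose the facet is nondegenerate, and let $b(F)$ be constant over the tight forests. The stars $F_S$ show that $(b_{uv})_{v\in N(u)}$ is a multiple of $a$. For an edge $vw$ of $G$ not at $u$, some tight $S$ avoids $v$ and $w$. This follows from nondegeneracy if both lie in $N(u)$, and from nontriviality otherwise. Then $F_S$ and $F_S\cup\{vw\}$ are tight, so $b_{vw}=0$.

Suppose instead that $v,w$ witness degeneracy, so that $vw\in E$. If $a_w\le0$, deleting $w$ from a tight set would keep it tight, and $v$ would lie in all tight sets. Hence $a_w>0$, and likewise $a_v>0$. Assume that a tight forest contains $vw$. The set $S$ of neighbors of $u$ in this forest contains one of $v,w$, say $v$, and by acyclicity not the other. But $w$ is in the component of $u$, so $S\cup\{w\}$ is stable in $H$ and has weight greater than $\alpha$, which is impossible. Thus no tight forest contains $vw$, and the criterion fails. □

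Open problem 1 of [2] asks whether degenerate facets exist. They do.

**Example 3.4.** Take two 5-cycles $C,C'$ with exactly one common vertex $p$. Add two adjacent vertices $v,w$, joining $v$ to all of $C$ and $w$ to all of $C'$. Call this graph $L$, and let $H$ be its complement. The largest cliques of $L$ are triangles, and each contains $v$ or $w$. So $x(V(H))\le3$ is valid for the stable set polytope of $H$, and its tight sets are these triangles.

Suppose a vector $b$ has sum $\beta$ on every triangle. The triangles through $v$ show that $b$ has the same sum on all edges of the odd cycle $C$. So $b$ takes a constant value $c$ on $C$. The same holds on $C'$, with the same $c$ because of $p$. Hence $b_v=b_w=\beta-2c$, and the triangle $vwp$ gives $\beta=3c$. Thus $b$ is constant, and the inequality defines a degenerate facet. Adding to $L$ a vertex $u$ adjacent to all the others shows that nondegeneracy is needed in Theorem 3.3.

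Finally, unless $\mathrm P=\mathrm{NP}$, no conditions checkable in polynomial time can replace (a) and (b) in Proposition 2.5.

**Proposition 3.5.** *Given $G$, $K$ and an arbitrary edge set $Q\supseteq E(K)$, deciding whether (1) is valid for $P(G)$ is coNP-complete.*

*Proof.* A violating forest certifies invalidity. Given a formula in conjunctive normal form, let $K$ be a clique on its variables and clauses, and let the literals be pairwise nonadjacent outer vertices. Join each literal to its variable and to the clauses containing it. Let $Q$ consist of $E(K)$ and the literal–variable edges. Then (a) holds. A set $M$ violates (b) exactly when it selects one literal per variable and these literals meet every clause. By Proposition 2.5, (1) is valid if and only if the formula is unsatisfiable. □

## 4. Conclusion

The complete set inequalities of [2] can fail to be valid, and this is the only way in which they can fail to define facets. Replacing (i)–(iii) by (a) and (b) in Definition 2.1 gives exactly the facets of the form (1) with $Q\supseteq E(K)$. The sets built in Proposition 3.5 need not be $K$-complete. We therefore leave open the complexity of deciding whether a given $K$-complete set is admissible.

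## References

[1] V. Chvátal, On certain polytopes associated with graphs. *J. Combin. Theory Ser. B* **18** (1975) 138–154.

[2] D. Cornaz, Clique-connecting forest and stable set polytopes. *RAIRO-Oper. Res.* **44** (2010) 73–83.

[3] D. Cornaz and V. Jost, A one-to-one correspondence between colorings and stable sets. *Oper. Res. Lett.* **36** (2008) 673–676.

[4] J. Edmonds, Maximum matching and a polyhedron with 0,1-vertices. *J. Res. Nat. Bur. Standards Sect. B* **69** (1965) 125–130.

[5] J. Edmonds, Matroids and the greedy algorithm. *Math. Program.* **1** (1971) 127–136.

[6] M. Laurent, A generalization of antiwebs to independence systems and their canonical facets. *Math. Program.* **45** (1989) 97–108.

[7] A. Schrijver, *Theory of Linear and Integer Programming*. Wiley, Chichester (1986).
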